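\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\st}{\mathrm{s.}~\mathrm{t.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}

\newtheorem{assume}{Assumption}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\title{A Short Proof of the $\ell_1$ Penalty Exactness for Multi-Affine Programs with Generalized Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Mathematical Program with Generalized Complementarity Constraints (MPGCC) requires several nonnegative blocks of variables to be pairwise orthogonal. Hu and Liu showed that, if the objective is multi-affine and each block ranges over a polytope, then penalizing this requirement by an $\ell_1$ term with a large enough parameter preserves the optimal solution set. Their proof treats the vertex solutions first and reaches the others through faces and an induction. We give a one-paragraph proof, in which a single inequality is checked at the vertices and then averaged. It also identifies precisely the positive penalty parameters for which exactness holds.
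\end{abstract}

\section{Introduction}

A Mathematical Program with Complementarity Constraints (MPCC) is an optimization problem whose constraints include $\x\ge0$, $\y\ge0$, and $\inner{\x,\y}=0$. Asking the same of every two among $n\ge2$ blocks gives a Mathematical Program with Generalized Complementarity Constraints (MPGCC). Hu and Liu \cite{hu2022exactness} studied the class
\begin{equation}
\begin{array}{cl}
\displaystyle\min_{\z=(\x_1,\ldots,\x_n)} & f(\z)\\
\st & \x_i\in\Omega_i^+:=\Omega_i\cap\R^m_+,~i=1,\ldots,n,\\
& \inner{\x_i,\x_j}=0,~1\le i<j\le n,
\end{array}
\tag{P}\label{eqn:P}
\end{equation}
where each $\Omega_i\subseteq\R^m$ is a polyhedron and $f:\R^{mn}\to\R$ is \textit{multi-affine}, that is, affine in each block separately. Applications to multi-marginal optimal transport and to pricing are described in \cite{hu2022exactness}.

Only the orthogonality constraints tie the ranges of the blocks together. The $\ell_1$ penalty method moves them into the objective, which results in
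\begin{equation}
\min_{\z\in\Omega}~f_\beta(\z):=f(\z)+\beta p(\z),\quad\text{where}\quad p(\z):=\sum_{i<j}\inner{\x_i,\x_j},\quad\Omega:=\prod_{i=1}^n\Omega_i^+.
\tag{P$_\beta$}\label{eqn:Pbeta}
\end{equation}
The function $p$ is multi-affine and is nonnegative on $\Omega$. The feasible region of \eqref{eqn:P} is
$$\calF=\{\z\in\Omega:p(\z)=0\}.$$
The penalty function is called \textit{exact} if \eqref{eqn:P} and \eqref{eqn:Pbeta} have the same optimal solutions whenever $\beta$ is large enough. The main theorem of \cite{hu2022exactness} asserts exactness for compact $\Omega$. Our purpose is to prove that theorem more simply.

\subsection{Literature Review}

Earlier exactness results rest either on regularity conditions or on polyhedral structure. We recall the two kinds in turn, and then the sources of the tools used below.

For a general MPCC, Luo, Pang, and Ralph \cite{luo1996mathematical} obtain exactness from strict complementarity and an error bound, which in the present notation reads
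\begin{equation}
\exists~\tau>0:\quad\dist(\z,\calF)\le\tau p(\z),\quad\forall~\z\in\Omega.
\label{eqn:error bound}
\end{equation}
Both conditions can fail for \eqref{eqn:P}; see \cite[Section 2]{hu2022exactness}.

Results of the second kind exploit the finiteness of a vertex set. They include those on linear bilevel programs \cite{campelo2000note,white1993penalty} and the theorem of Le Thi, Pham Dinh, and Muu \cite{lethi1999exact} on a concave objective and a nonnegative concave penalty term over a polytope. The latter does not apply directly to \eqref{eqn:P}, where neither $f$ nor $p$ need be jointly concave.

The closest work is \cite{hu2022exactness} itself, which contains the only proof for \eqref{eqn:P} that we know of. That proof has four stages. Lemma 1 there produces a vertex solution of \eqref{eqn:Pbeta} by solving $n$ successive linear programs. Theorem 2 shows, by contradiction along a sequence $\beta^{(k)}\to\infty$, that vertex solutions of \eqref{eqn:Pbeta} eventually solve \eqref{eqn:P}, and deduces that solutions of \eqref{eqn:P} solve \eqref{eqn:Pbeta}. Lemma 2 handles solutions with one non-vertex block by examining an optimal face and its relative boundary. Theorem 3 concludes by induction on the number of non-vertex blocks.

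Our tools are all classical. Choosing the penalty parameter from the values at the vertices is an idea of the works just cited. The expansion in \eqref{eqn:average} is the formula for the payoff of a mixed strategy profile \cite{nash1951non}. It implies the well-known fact that a multilinear program over a product of polytopes has a vertex solution; see \cite{drenick1992multilinear,konno1976cutting} and \cite[Proposition 2.2]{kellner2016semidefinite}. Quotients such as those in \eqref{eqn:threshold}, and the device of raising the parameter to exclude infeasible minimizers, are standard in the general theory of penalty functions; see \cite{dolgopolik2016unifying}.

\subsection{Contributions}

We combine these tools into a direct proof of \cite[Theorem 3]{hu2022exactness}. The simplification comes from carrying an \textit{inequality} from the vertices to all of $\Omega$, in place of a statement about minimizers. An inequality survives averaging, so vertex and non-vertex solutions never have to be distinguished. The auxiliary linear programs, the limit in $\beta$, the analysis of faces, and the induction on non-vertex blocks all disappear. The threshold used in the proof turns out to be sharp.

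\subsection{Notations and Organization}

The optimal solution sets of \eqref{eqn:P} and \eqref{eqn:Pbeta} are written $S^{\opt}$ and $S^{\opt}_\beta$. We let $V_i$ be the finite set of vertices of $\Omega_i^+$, so that $V:=\prod_{i=1}^nV_i$ is the set of vertices of $\Omega$. Its elements are written $\bv=(\bv_1,\ldots,\bv_n)$. Distances are Euclidean.

Section \ref{sec:instance} shows the argument on a small instance. Section \ref{sec:main}, which does not depend on it, contains the proof. Section \ref{sec:conclusions} comments on its scope.

\section{The $\ell_1$ Penalty Exactness on a Small Instance}\label{sec:instance}

Take $n=2$, $m=1$, and the problem
$$\min_{x,y}~x+y-3xy,\quad\st~x,y\in[0,1],~xy=0.$$
Its only solution is the origin, where the objective vanishes and strict complementarity fails. The error bound \eqref{eqn:error bound} fails too, since $\dist((\varepsilon,\varepsilon),\calF)=\varepsilon$ and $p(\varepsilon,\varepsilon)=\varepsilon^2$ for $\varepsilon\in[0,1]$. The last equality also shows that $p$ is not concave.

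Exactness can nevertheless be read off from the identity
$$f_\beta(x,y)=(1-x)(1-y)\cdot0+x(1-y)\cdot1+(1-x)y\cdot1+xy\cdot(\beta-1),$$
which displays $f_\beta$ as an average of its values at the four corners of the square. For $\beta=1$ these values are nonnegative, so $f_1\ge0$ on the square. For $\beta>1$ it follows that $f_\beta\ge(\beta-1)xy>0$ at every infeasible point of the square, and the origin is the only minimizer. The general proof is the same.

\section{Main Results}\label{sec:main}

We work under the following assumption.

\begin{assume}\label{assume}
The set $\Omega$ is compact and \eqref{eqn:P} has a feasible point.
\end{assume}

This is the setting of \cite{hu2022exactness}. Feasibility is left implicit there, but it is used in the proof of their Theorem 2 and cannot be omitted: if $\Omega$ is nonempty and compact and $\calF=\emptyset$, then $S^{\opt}=\emptyset\ne S^{\opt}_\beta$ for every $\beta$.

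Under Assumption \ref{assume}, each $\Omega_i^+$ is a nonempty bounded polyhedron, hence the convex hull of $V_i$ \cite[Corollary 18.5.1]{rockafellar1970convex}. Multi-affine functions are polynomials, so $\calF$ is compact and $f^*:=\min_{\calF}f$ is attained. Since $V$ is finite, we may define
\begin{equation}
\beta^*:=\max\left(\{0\}\cup\left\{\frac{f^*-f(\bv)}{p(\bv)}:\bv\in V,~p(\bv)>0\right\}\right)<\infty.
\label{eqn:threshold}
\end{equation}
We can now prove the exactness theorem of Hu and Liu.

\begin{thm}\label{thm:exact}
Under Assumption \ref{assume}, $S^{\opt}_\beta=S^{\opt}$ for every $\beta>\beta^*$.
\end{thm}

\begin{proof}
Every $\bv\in V$ satisfies $f_{\beta^*}(\bv)\ge f^*$, by \eqref{eqn:threshold} if $p(\bv)>0$ and by feasibility if $p(\bv)=0$. Given $\z\in\Omega$, write each block as a convex combination $\x_i=\sum_{\bv_i\in V_i}\lambda_i(\bv_i)\,\bv_i$. As $f_{\beta^*}$ is affine in each block,
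\begin{equation}
f_{\beta^*}(\z)=\sum_{\bv_1\in V_1}\lambda_1(\bv_1)\cdots\sum_{\bv_n\in V_n}\lambda_n(\bv_n)\,f_{\beta^*}(\bv_1,\ldots,\bv_n)\ge f^*.
\label{eqn:average}
\end{equation}
Now let $\beta>\beta^*$. On $\Omega\setminus\calF$ we have $p>0$, and therefore $f_\beta>f_{\beta^*}\ge f^*$. On $\calF$ we have $f_\beta=f$, whose minimum there is $f^*$. Hence the minimizers of $f_\beta$ over $\Omega$ are exactly those of $f$ over $\calF$.
\end{proof}

This establishes exactness. The next result shows that the shorter argument loses nothing in the range of penalty parameters.

\begin{thm}\label{thm:sharp}
Under Assumption \ref{assume}, the following are equivalent for each $\beta>0$:
$$\text{\rm(i)}~~\beta>\beta^*;\qquad\text{\rm(ii)}~~S^{\opt}_\beta=S^{\opt};\qquad\text{\rm(iii)}~~V\cap S^{\opt}_\beta\subseteq S^{\opt}\subseteq S^{\opt}_\beta.$$
\end{thm}

\begin{proof}
Theorem \ref{thm:exact} says that (i) implies (ii), and (ii) plainly implies (iii). Assume (iii). Since $S^{\opt}\ne\emptyset$, the second inclusion shows that \eqref{eqn:Pbeta} has optimal value $f^*$. By the first inclusion, a vertex $\bv$ with $p(\bv)>0$ does not solve \eqref{eqn:Pbeta}, so $f(\bv)+\beta p(\bv)>f^*$. Thus $\beta$ exceeds each of the finitely many numbers in \eqref{eqn:threshold}, which is (i).
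\end{proof}

Theorem 2 of \cite{hu2022exactness} provides a number $\bar\beta>0$ such that (iii) holds for all $\beta\ge\bar\beta$, and Theorem 3 there asserts (ii) with the same $\bar\beta$. Both statements follow from the equivalence above, and the admissible values of $\bar\beta$ are precisely those larger than $\beta^*$.

\section{Conclusions and Perspectives}\label{sec:conclusions}

We have derived the $\ell_1$ penalty exactness for \eqref{eqn:P} from the single inequality $f+\beta^*p\ge f^*$, which only needs to be checked at the vertices. The positive parameters that preserve the solution set form the interval $(\beta^*,\infty)$.

Formula \eqref{eqn:threshold} involves the unknown value $f^*$, so in computation one would use an upper estimate. For example, if the vertices are integral, then $p(\bv)>0$ forces $p(\bv)\ge1$. In that case $\beta^*\le f(\z^0)-L$ for any $\z^0\in\calF$ and any lower bound $L$ of $f$ on $\Omega$.

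Finally, the argument reaches beyond \eqref{eqn:P}. Let $f$ and $p\ge0$ be any continuous functions on a product of polytopes $\Omega$ that are \textit{concave in each block separately}, and suppose that $\calF=\{\z\in\Omega:p(\z)=0\}$ is nonempty. Since $\beta^*\ge0$, the function $f_{\beta^*}$ is also concave in each block. By Jensen's inequality, \eqref{eqn:average} holds with ``$\ge$'' in place of ``$=$'', and the rest of both proofs is unchanged. For bounded polyhedra, this covers the nonnegative multi-affine constraints $h_1=\cdots=h_q=0$ mentioned in \cite[Section 4]{hu2022exactness}, by taking $p=h_1+\cdots+h_q$.

\end{document}
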